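# How Large Must a Self-Similar Cell Be? A Sharp Doubly Exponential Bound for Weighted Hyperplane Search in Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koch showed that search for an unknown hyperplane in a finite-dimensional normed space can be performed, within $\varepsilon$ of the optimal ratio, by repeating one cell at all scales. His pigeonhole argument gives a doubly exponential scale factor. We show that two exponentials are necessary.

For weighted hyperplane search with bounded value in dimension $D\ge3$, the worst-case factor of an $\varepsilon$-optimal cell is
$$\exp\exp\Theta\big(\varepsilon^{-(1-2^{1-D})}\big),$$
and the worst-case number of edges of a polygonal cell is $\exp\Theta(\varepsilon^{-(1-2^{1-D})})$. The lower bound uses one polyhedral norm in each dimension and a finite set of normals depending on $\varepsilon$. One further dimension removes the weights. The construction forces every nearly optimal path to run a binary counter stored on the boundary of its own convex hull. It gives no lower bound for Euclidean search with all normals allowed.

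## 1 Introduction

### 1.1 The problem and the main result

An *instance* is a $D$-dimensional normed space $X$ together with a nonempty compact subset $U$ of its dual unit ball. For a unit-speed path $\gamma:[0,\infty)\to X$ with $\gamma(0)=0$, put
$$R_\gamma(t,f):=\max_{s\le t}f(\gamma(s)),\qquad \operatorname{CR}(\gamma):=\sup_{t>0,\ f\in U}\frac{t}{R_\gamma(t,f)},\qquad C^*:=\inf_\gamma\operatorname{CR}(\gamma).$$
Ratio $C$ means that each hyperplane $\{f=r\}$ with $r>0$ is met by time $Cr$. If all $f\in U$ have norm one, then $r$ is the distance to the hyperplane, and the instance is *unweighted*. Otherwise the distance carries the weight $\|f\|$.

A *cell* with factor $Q>1$ is a rectifiable curve from a point $x$ to $Qx$. Its ratio is that of the concatenation of its dilates by $Q^k$, $k\in\mathbb Z$. Koch proved that cells approach $C^*$ in every instance of finite value [1, Theorems 4.1 and 6.2; Corollary 6.3 is the unweighted case].

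Let $Q(\varepsilon)$ be the infimum of the factors of cells with ratio at most $C^*+\varepsilon$. Let $N(\varepsilon)$ be the least number of edges of a polygonal such cell. Set
$$\alpha_D:=1-2^{1-D}.$$

**Theorem 1.1 (Lower bound).** *For each $D\ge3$ there are a polyhedral norm on $\mathbb R^D$ and a constant $c>0$ with the following property. For every sufficiently small $\varepsilon>0$, some finite set $U$ has $C^*<10$ and*
$$\log Q(\varepsilon)\ge\exp(c\,\varepsilon^{-\alpha_D}),\qquad N(\varepsilon)\ge\exp(c\,\varepsilon^{-\alpha_D}).$$
*The same bounds hold for finite unweighted instances in a fixed polyhedral norm on $\mathbb R^{D+1}$.*

**Theorem 1.2 (Matching upper bound).** *For $D\ge2$ and $C<\infty$ there is $K$ such that every $D$-dimensional instance with $C^*\le C$ satisfies*
$$\log Q(\varepsilon)\le\exp(K\varepsilon^{-\alpha_D}),\qquad N(\varepsilon)\le\exp(K\varepsilon^{-\alpha_D})\qquad(0<\varepsilon<1).$$

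### 1.2 Lineage and previous work

| Year | Reference | Contribution | Not covered there |
|---|---|---|---|
| 1970–76 | Beck–Newman; Gal–Chazan [4, 5] | Optimality of exponential strategies in linear search and related minimax problems. | General sets of normals. |
| 1976 | Bronshtein [6] | Convex bodies have metric entropy of order $\varepsilon^{-(D-1)/2}$. | Hulls of curves of bounded length. |
| 2007 | Bressaud–Quas [7] | Sharp rates for approximating minimizing measures by periodic orbits. | Worst-phase objectives with geometric memory. |
| 2015 | Ho–Ouaknine [8] | Revisit deadlines on a graph can simulate computation. | Linear constraints in a fixed dimension. |
| 2026 | Koch [1, 2] | Cell theorem, effective return, and computability of the Euclidean values. | Lower bounds on cell size. |
| 2026 | Temerev [3] | Computer-assisted proof that the spiral is optimal in the Euclidean plane. | Other norms and higher dimensions. |

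The closest result is Koch's effective return theorem [1, Theorem 5.1 and Appendix A]. It is stated in Euclidean space, but its argument applies to the instances above and gives
$$\log\log Q(\varepsilon)=O\big(\varepsilon^{-(D-1)}\log(1/\varepsilon)\big).$$
The classical solved problems have optimal cells of bounded factor, so this estimate might appear to be an artifact of the method. Theorem 1.1 shows that its doubly exponential form is unavoidable.

Several tools are borrowed. The use of an expiring record is the deadline principle of [1, Proposition 12.5]. Representing a bit by two monotone signals is standard [9]. The upper bound uses Koch's closing argument, together with Macbeath regions and their polars, as developed for polytope approximation by Arya, da Fonseca and Mount [10].

### 1.3 Contributions and logical status of the results

**C1.** A family of instances in which all nearly optimal paths follow one staircase, while keeping full-dimensional freedom along its legs (Proposition 3.1).

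**C2.** A simulation, by records alone, of a counter with order $\varepsilon^{-\alpha_D}$ bits. This proves the main result, Theorem 1.1.

**C3.** A return estimate showing that this exponent cannot be increased (Theorem 1.2).

The proofs of the two theorems are independent. Corollary 7.2 combines them for a single instance.

### 1.4 Overview of the proof

**Link 1: a rigid staircase.** A few normals force the path to alternate between two directions, with prescribed corners.

**Link 2: communication between legs.** A record set on one leg expires on the next. A low record forces the next leg inward, and the deficit is amplified.

**Link 3: many sites on one leg.** Nested oscillations place order $\varepsilon^{-\alpha_D}$ separately readable points on a paraboloid, within bounded length.

**Link 4: a counter.** These points become the nodes of a monotone network, all of whose periodic runs are exponentially long.

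# Part I. The main proof chain

## 2 The norm and the reference paths

Fix $D\ge3$ and put $d=D-1$. We choose, in this order, $q>2$ close to $2$, then $\kappa\in(0,1/10)$ small, then $\eta>0$ small. Put $\nu=\eta^{3/2}$ and $T=q-1/q$.

### 2.1 Legs and shapes

Write points of $X=\mathbb R^D$ as $(x_1,x_2,y)$ with $y\in\mathbb R^{d-1}$. Let $S$ exchange $x_1$ and $x_2$. Define
$$F=\{(\ell,y):\ |\ell|\le\nu,\ \ -\nu\le y_1\le4\eta,\ \ |y_j|\le\nu\ (j\ge2)\},$$
$$V_1=\{(1-(1-\kappa)\ell,\ \ell,\ y):(\ell,y)\in F\},\qquad V_2=SV_1.$$
The unit ball of $X$ is $\operatorname{conv}(\pm V_1\cup\pm V_2)$. The functional $x_1+(1-\kappa)x_2$ equals $1$ on $V_1$ and lies in $(0,1)$ on $V_2$. Thus $V_1$ and $V_2$ consist of unit vectors.

A *shape* is a Lipschitz map $\xi=(\ell,y):[0,T]\to\mathbb R^d$ with $\xi(0)=0$ and $\xi'\in F$ almost everywhere. We call $\ell$ its *lag*. Put
$$\Xi(\tau,\xi)=\big(1/q+\tau-(1-\kappa)\ell,\ \ 1+\ell,\ \ y\big).$$
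Let $(\xi_n^*)_{n\in\mathbb Z}$ be shapes that have nonnegative lag and vanish on $[1/2,T]$. They define a unit-speed *reference path*, whose $n$th leg is
$$\gamma^*\big(q^n(1+1/q+\tau)\big)=q^nS^n\,\Xi(\tau,\xi_n^*(\tau)),\qquad 0\le\tau\le T.$$
These shapes remain arbitrary until Section 6.

### 2.2 The normals

Let
$$f_1=(q^3+1)\big(x_1-(q-1)x_2\big),\qquad k_1=\frac{q+1}{q+2}(x_1+2x_2),$$
and put $f_2=f_1\circ S$, $k_2=k_1\circ S$ and $A=\|f_1\|$. As $q\to2$ and $\eta\to0$ we have $A\to9$, so we may assume $8<A<10$. Define the compact set
$$\mathcal F=\{f\in X^*:\ \|f\|\le A,\ \ R_{\gamma^*}(t,f)\ge t\text{ for all }t>0\}.$$

**Lemma 2.1.** *The set $\mathcal F$ contains $x_1+x_2$, both $f_i$, and all $k_i\pm y_j$.*

*Proof.* Along $\gamma^*$, the quantity $x_1+x_2-t$ is a positive multiple of the lag.

The functional $k_1\pm y_j$ is less than $1$ on $V_1$ and greater than $1$ on $V_2$. Hence $k_1\pm y_j-t$ is smallest at the ends of even legs, where it vanishes.

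At time $q+1$ we have $f_1=q^3+1$. Time $q^3+1$ belongs to leg $2$, with $\tau>1/2$. The position is then $(q^3+1-q^2,q^2,0)$, so again $f_1=q^3+1$. From there to the end of the leg, $f_1$ grows faster than time. Scaling and symmetry give the remaining cases. ∎

To remove weights, let $\widehat X=X\times\mathbb R$ have the norm $\|(x,z)\|=\|x\|+|z|$, and put
$$\widehat{\mathcal F}=\{f\pm Az:f\in\mathcal F\}\cup\{f_1,f_2\}.$$
Every member has norm exactly $A$. A unit-speed path $(\gamma,z)$ from the origin is *$\varepsilon$-feasible* if all its records for $\widehat{\mathcal F}$ are at least $(1-\varepsilon)t$ at every time $t$. Paths in $X$ that serve $\mathcal F$ to this accuracy are the special case $z=0$.

## 3 Rigidity of the staircase

**Proposition 3.1 (Linear stability).** *For small $\varepsilon$, every $\varepsilon$-feasible path has $|z(t)|=O(\varepsilon t)$. It admits scales $u_n>0$ and shapes $\xi_n=(\ell_n,y_n)$, $n\in\mathbb Z$, such that*
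$$\gamma\big(u_n(1+1/q+\tau)\big)=u_n\big(S^n\Xi(\tau,\xi_n(\tau))+O(\varepsilon)\big),$$
$$u_{n+1}/u_n=q+O(\varepsilon),\qquad \xi_n(T)=O(\varepsilon),\qquad \ell_n\ge-O(\varepsilon).$$
*The constants do not depend on the reference path. If the path repeats a cell with factor $Q$, then $u_{n+P}=Qu_n$ and $\xi_{n+P}=\xi_n$ for some integer $P\ge1$.*

> *Interpretation.* The corners are fixed up to $O(\varepsilon)$. Only the shapes of the legs remain to be chosen.

*Proof.* We twice use the following observation. Suppose two continuous functions vanish at $0$, have nonpositive sum, and have running maxima that are positive and unbounded on $(0,\infty)$. The positive times at which each attains its running maximum form two disjoint relatively closed sets, both accumulating at $0$ and $\infty$. These times split into alternating groups with first and last elements $r_n\le s_n<r_{n+1}$. The function that *owns* group $n$ takes the same value at $s_n$ and $r_{n+2}$.

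Below, $K$ denotes constants depending only on $q$.

*1. The extra coordinate moves little.* Let $Z(t)$ be the variation of $z$ on $[0,t]$. In this step $o(1)$ refers to $q\to2$ and $\nu,\varepsilon\to0$.

The constraints $f_1,f_2$ give both functions $\pm(x_1-x_2)$ records at least $t/(9+o(1))$. Their variation is at most $(1+2\nu)(t-Z(t))$. Apply the observation to this pair. Let $v_n$ be the total increase of the owner on $[0,s_n]$, and let $R$ be its value at $s_n$. Then $0<R\le v_n-v_{n-1}$, and the variation up to $r_{n+2}$ is at least $R+2v_{n+1}$. Since $r_{n+2}\le(9+o(1))R$,
$$2v_{n+1}+Z(r_{n+2})\le(8+o(1))(v_n-v_{n-1}).$$
The supremum and infimum of $v_n/v_{n-1}$ therefore both satisfy $\rho\le(4+o(1))(1-1/\rho)$, so both are $2+o(1)$. Substitution gives $Z(r_{n+2})=o(1)v_n$, hence $Z(t)=o(1)t$ on $[s_n,s_{n+1}]$. Fix $q$ so that
$$\bar Z:=\sup_t Z(t)/t\le1/400$$
for all small $\nu$ and $\varepsilon$.

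*2. Wasted time.* By a fixed Borel rule, write the velocity as a convex combination $\mu_1\mathbf v_1+\mu_2\mathbf v_2+\mu_0\mathbf v_0$. Here $\mathbf v_i\in V_i$ has parameter $(\ell^{(i)},y^{(i)})\in F$ for $i=1,2$, and $\mathbf v_0\in\operatorname{conv}(-V_1,-V_2,\pm e_z)$. Integrating from $0$, define
$$\bar\gamma=\int(\mu_1\mathbf v_1+\mu_2\mathbf v_2),\qquad W=\int\mu_0,$$
$$E=\int(\mu_1\ell^{(1)}+\mu_2\ell^{(2)}),\qquad \sigma_i=\int\mu_i\big(1-(2-\kappa)\ell^{(i)}\big).$$
The $\sigma_i$ are nondecreasing, $\|\gamma-\bar\gamma\|+Z\le W$, and
$$x_i(\bar\gamma)=\sigma_i+E,\qquad t=\sigma_1+\sigma_2+(2-\kappa)E+W.\tag{1}$$
The function $\bar x=(x_1+x_2)(\bar\gamma)$ is nondecreasing and dominates $(x_1+x_2)(\gamma)$. Put $G=t-\bar x=W-\kappa E$, so that $G'\ge Z'-\kappa\nu$. Let $\bar G=\sup G_+/t$ and $\bar W=\sup W/t$.

Set $H=2(\varepsilon+A\bar Z)\le1/10$. Suppose $G(t')\ge0$ and let $t=(1+H)t'$. Feasibility for $x_1+x_2\pm Az$ gives times $s_\pm\le t$ with
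$$\bar x(s_\pm)\pm Az(s_\pm)\ge(1-\varepsilon)t>t'+A\bar Zt'.$$
Thus $s_\pm>t'$ and $\pm Az(s_\pm)\ge G(t)-\varepsilon t$. It follows that
$$G(t)\ge G(t')+\tfrac2A\big(G(t)-\varepsilon t\big)-\kappa\nu Ht'.$$
Since $(1-2/A)(1+H)<0.9$, taking the supremum over $t'$ gives
$$\bar G\le K(\varepsilon+\kappa\nu\bar W).\tag{2}$$
In particular $\bar W\le\bar G+\kappa\nu$ is small, and so is $\delta:=\varepsilon/\kappa+\bar W$. Moreover $E\ge-K\delta t$, and $R_{\bar\gamma}(t,f)\ge(1-K\delta)t$ for $f\in\mathcal F$. The functionals $k_i\pm y_j$ are nondecreasing along $\bar\gamma$, whence
$$k_i(\bar\gamma(t))\ge|y_j(\bar\gamma(t))|+(1-K\delta)t.\tag{3}$$

*3. Two recurrences.* Apply the observation to $f_1(\bar\gamma)$ and $f_2(\bar\gamma)$, whose sum is a negative multiple of $\bar x$. Let $f_2$ own the even groups. If $f_i$ owns group $n$, put
$$u_n=\sigma_i(s_n),\qquad e_n=u_n-qu_{n-1},\qquad \chi_n=\sigma_{3-i}(s_n)-u_{n-1}\ge0,$$
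$$B_n=(q-1)\chi_n+(q-2)E(s_n)\ge-K\delta s_n.$$
The record at $s_n$ is $(q^3+1)R_n$, where $R_n=u_{n-1}+e_n-B_n$. It is at least $(1-K\delta)r_{n+2}$, so
$$s_n<s_{n+1}<r_{n+2}\le Ku_n\le 2Ks_n.$$
At time $r_{n+2}$, equation (1) gives $r_{n+2}-R_n=q\sigma_{3-i}+(q-\kappa)E+W$. Hence $u_{n+1}\le q^2R_n+K\delta u_n$, that is,
$$e_{n+1}\le q(q-1)e_n-q^2B_n+K\delta u_n.\tag{4}$$
By (1) and (3),
$$\sigma_i-q\sigma_{3-i}\le\big(q-1+\kappa(q+2)\big)E+K\delta t.$$
As $E\ge-K\delta t$, the coefficient may be raised to $q-\frac12$. Evaluating at $s_n$ gives
$$B_n\ge\frac{q-2}{q-1/2}\,e_n-K\delta u_n.$$
Insert each of the two lower bounds for $B_n$ into (4). Write $\rho_n=u_n/u_{n-1}$ and use $q(1-q/\rho)\le\rho-q$. We obtain
$$\rho_{n+1}-q\le b(\rho_n-q)+K\delta\quad\text{for both}\quad b=q-1>1\ \ \text{and}\ \ b=1-\frac{q-2}{2q-1}<1.$$
The $\rho_n$ are bounded. Taking the infimum in the first inequality and the supremum in the second gives $|\rho_n-q|\le K\delta$.

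*4. Conclusion.* Now (4) yields $\chi_n+|E(s_n)|\le K\delta u_n$. Since $W=G+\kappa E$ is nondecreasing and $s_{n+1}\le Ks_n$, equation (2) gives $\bar W\le K(\varepsilon+\kappa\bar W)$. Choose $\kappa<1/(2K)$. Then $\bar W$ and $\delta$ are $O(\varepsilon)$.

Let $n$ be even; the odd case is symmetric. By (1) and (3),
$$s_n=u_n(1+1/q+O(\varepsilon)),\qquad \bar\gamma(s_n)=u_n(\Xi(0,0)+O(\varepsilon)).$$
On $[s_n,s_{n+1}]$ the function $\sigma_2$ increases by $\chi_{n+1}$, so the integral of $\mu_0+\mu_2$ there is $O(\varepsilon u_n)$. The shape
$$\xi_n(\tau)=\frac1{u_n}\int_{s_n}^{s_n+u_n\tau}\mu_1\,(\ell^{(1)},y^{(1)})$$
therefore represents the leg as claimed. Its endpoint is $O(\varepsilon)$ by the estimate at $s_{n+1}$. The bound on its lag follows from the bounds on $E$.

For a repeated cell, multiplying time by $Q$ preserves the velocity and both sets of record times. It shifts the groups by some $P\ge1$, which proves the last assertion. ∎

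## 4 Transfer between consecutive legs

In this section $o(1)$ refers to $\eta\to0$. Put $I=[\eta^{5/4},\eta^{1/4}]$. A functional $\varphi=x_2-\theta x_1+w\cdot y$ takes the following values on two consecutive legs:
$$\begin{aligned}
\varphi_0(\tau,\xi)&:=\varphi(\Xi(\tau,\xi))=1-\theta/q-\theta\tau+\big(1+(1-\kappa)\theta\big)\ell+w\cdot y,\\
\varphi_1(\tau,\xi)&:=\varphi(qS\,\Xi(\tau,\xi))=1-q\theta+q\big[\tau-(1-\kappa+\theta)\ell+w\cdot y\big].
\end{aligned}\tag{5}$$
For a shape $\xi$, let $m_\varphi(\xi)=\max_\tau\varphi_0(\tau,\xi(\tau))$.

A *test* is a triple $(\varphi,M,t)$ with
$$t\in I,\qquad 0\le\theta\le2\eta^{1/4},\qquad|M-1|\le2\eta^{1/4},\qquad|w|_\infty\le20/\kappa.$$
It is *valid* if for each $n$ there is $\delta\in[0,\eta^2]$ with
$$m_\varphi(\xi_n^*)\ge M-\delta-O(\varepsilon),\qquad\varphi_1(t,\xi_{n+1}^*(t))\ge M+3\delta.\tag{6}$$

**Lemma 4.1 (Transfer).** *For a valid test, every $\varepsilon$-feasible path and every $\delta\in[0,\eta^2]$ satisfy*
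$$m_\varphi(\xi_n)\le M-\delta\quad\Longrightarrow\quad\varphi_1(t,\xi_{n+1}(t))\ge M+q(1-\kappa/8)\delta-O(\varepsilon).$$

> *Interpretation.* A lower record expires sooner, so the searcher must be further ahead at the test time.

*Proof.* Let $\Lambda=(q+1+qt)/M=q+1+o(1)$. Note that $\varphi=o(1)$ on $V_1$ and $\varphi=1+o(1)$ on $V_2$.

*1. The reference path serves $\Lambda\varphi$.* Consider legs $0$ and $1$, with $\delta$ as in (6). The value of $\Lambda\varphi$ at the start of leg $0$ exceeds $2$. The maximum $m_\varphi(\xi_0^*)$ is attained at some $\tau\le1/2$, hence before time $2$. So the record is at least the elapsed time, up to $O(\varepsilon)$, until time $\Lambda(M-\delta)$.

That time lies on leg $1$, because $\Lambda\delta<qt$. There we have
$$\varphi\ge M+3\delta-(1+o(1))\Lambda\delta\ge M-\delta,$$
and afterwards $\Lambda\varphi$ grows faster than time. The same argument applies to every pair of consecutive legs. Thus $(1+O(\varepsilon))\Lambda\varphi$ and its composition with $S$ belong to $\mathcal F$.

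*2. The feasible path must renew its record.* Assume that $n$ is even, $u_n=1$ and $m_\varphi(\xi_n)\le M-\delta$. Leg $n-1$ begins before time $4/5$, so $\varphi<9/10$ until then. Along leg $n-1$, the functional increases to $\varphi_0(0,0)\le M-\delta$, up to $O(\varepsilon)$. The record at the end of leg $n$ is therefore at most $M-\delta+O(\varepsilon)$.

By Step 1 and the bound on $z$, this record must be exceeded by time $\Lambda(M-\delta)+O(\varepsilon)$, at a value of at least $M-\delta$. This happens on leg $n+1$, where $\varphi$ increases at rate $1+o(1)$, up to $O(\varepsilon)$. At time $\Lambda M$ its value is thus at least
$$M-\delta+(1-o(1))\Lambda\delta-O(\varepsilon).$$
Since $\Lambda=q+1+o(1)$, the claim follows. ∎

**Lemma 4.2 (Caps).** *Let $t\in I$, $\omega_1\ge0$ and $|\omega|_\infty\le20/\kappa$. Every $\varepsilon$-feasible path satisfies*
$$\ell_n(t)+\omega\cdot y_n(t)\le H+O(\varepsilon),\qquad H:=\sup_m\big(\ell_m^*(t)+\omega\cdot y_m^*(t)\big).$$

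*Proof.* We have $|H|=o(1)t$. Hence the equation $T\theta=qt-q(1-\kappa+\theta)H$ has a solution $\theta\in[t,2t]$. Take $w=-(1-\kappa+\theta)\omega$ and $M=1-\theta/q$.

Since $w_1\le0$ and $\theta\ge\eta^{5/4}\gg\nu$, the function $\varphi_0$ decreases along every shape. So $m_\varphi=M$ for every shape. Also
$$\varphi_1(t,\xi)=M+q(1-\kappa+\theta)(H-\ell-\omega\cdot y).$$
The test is therefore valid, and Lemma 4.1 applies with $\delta=0$. ∎

## 5 A monotone counter

A *network* is a finite acyclic digraph with two inputs $\mathsf{in}_0,\mathsf{in}_1$ and an output without successors. Each non-input node has one or two *ports*. Each port has one or two of the node's predecessors as its *sources*.

A sequence $\beta\in\{0,1\}^{\mathbb Z}$ determines a run by the following rules.

- The input $\mathsf{in}_j$ is true at step $n$ exactly when $\beta_n=j$.
- A port is true at step $n+1$ exactly when all its sources are true at step $n$.
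- A non-input node is true exactly when one of its ports is true.

The network *accepts* $\beta$ if its output is always true. It is a *$k$-counter* if it accepts some sequence but no sequence of period less than $2^k$.

**Lemma 5.1.** *There are $k$-counters with $O(k)$ nodes and bounded degree.*

*Proof.* Encode $v\in\mathbb Z/2^k\mathbb Z$, with binary digits $v_j$, by the word $110\,v_00\,v_10\cdots v_{k-1}0$. Impose two conditions on every window of $4k+6$ bits:

- the window contains $11$;
- if it begins with $11$, it is the code of some $v$ followed by the code of $v'=v+1$.

The cyclic concatenation of all codes satisfies these conditions. Any sequence satisfying them contains all $2^k$ codes, so any period it has is at least $2^k$.

With $c_j=v_j\oplus v_j'$, the equation $v'=v+1$ says that $c_0=1$ and $c_{j+1}=c_j\wedge v_j$. The window condition is thus a formula in binary AND and OR with $O(k)$ literal leaves, in which each variable occurs boundedly often. Use balanced trees, and insert $O(k)$ unary nodes so that all leaves have equal depth. Attach a chain of $4k+6$ unary nodes to each input. Feed each leaf from the chain node that holds its literal. ∎

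**Lemma 5.2 (Routing).** *Let $\lambda$ be a large integer. For some $k\ge c\lambda^{2^d-1}$ there is a $k$-counter with labels as follows. Each node has an exit label in $\{0,\dots,\lambda-1\}$, each non-input node has an entry label in $\{1,\dots,\lambda-1\}$, and:*

1. *along every edge, the exit label of the tail equals the entry label of the head;*
2. *the exit labels of $\mathsf{in}_0$, $\mathsf{in}_1$ and the output are $1$, $\lambda-1$ and $0$;*
3. *at most $\lambda^{2^d-3}$ nodes share any pair of labels.*

*Proof.* In the network of Lemma 5.1, choose all labels not prescribed by item 2 independently and uniformly from $\{1,\dots,\lambda-1\}$. Subdivide each edge by a unary node, whose labels are then dictated by item 1. The new network accepts $\beta$ exactly when the old one accepts its even and odd subsequences. It is therefore still a $k$-counter.

The old edges split into boundedly many matchings. Apart from $O(1)$ exceptions, the nodes thus form boundedly many families, each with independent uniform label pairs. Take $k=\lceil c\lambda^{2^d-1}\rceil$ with $c$ small. By Chernoff's inequality, a given pair is overused with probability $O(\exp(-c'\lambda^{2^d-3}))$. Since $d\ge2$, a union bound over the $\lambda^2$ pairs completes the proof. ∎

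## 6 Writing the counter on a leg

Fix an interval $J=[t_0,t_0+4b]\subset[\eta,2\eta]$ with $b>0$. Choose $\zeta>0$ small and then $\lambda$ large. From now on in Part I, implied constants and the letter $c$ may depend on $D,q,\kappa,\eta,J$, but not on $\zeta$ or $\lambda$, unless stated otherwise. Put
$$\varepsilon=\zeta^{d+3}\lambda^{-2^d},\qquad\vartheta=\varepsilon/\sqrt\zeta,\qquad a=\varepsilon/\zeta.\tag{7}$$
These are the error, the reading threshold and the signal amplitude. They satisfy $\varepsilon\ll\vartheta\ll a$.

### 6.1 Addresses and the track

Let $h(\tau)=3\eta\tau-\tau^2/2$ on $[0,3\eta]$. Continue it affinely to the value $0$ at $1/2$, and by zero afterwards. For $s,t\in[\eta,2\eta]$ define
$$\pi(s,t)=\frac{(T-s)h'(s)+h(s)-qh(t)}{qt}+(1-\kappa)h'(s).$$
This function is smooth and $\partial_t\pi<0$. As $\eta\to0$ it equals $Th'(s)/(qt)+o(1)$, so its values lie in $[0.35,1.7]$.

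Use the radices
$$n_0=\lambda,\qquad n_1=\lambda^{2^{d-1}-1},\qquad n_j=\lambda^{2^{d-j}}\quad(2\le j\le d).$$
Put $N_j=n_0\cdots n_j$, and $r_j=\zeta^{d+1}/N_{j-1}$ for $2\le j\le d$. Then
$$N_d=\lambda^{2^d-1},\qquad r_j\le\lambda^{-2},\qquad r_j/n_j^2=a/\zeta,\qquad(\zeta/N_1)^2\ge a/\zeta.\tag{8}$$

Give the non-input nodes of Lemma 5.2 distinct addresses $i=(i_0,\dots,i_d)$ with $0\le i_j<n_j$. Take $i_0$ to be the entry label and $i_d$ the exit label; item 3 makes this possible. The *time* of the node is
$$s(i)=t_0+b\sum_{j=0}^d\zeta^j\,i_j/N_j.$$
It lies within $b\zeta/\lambda$ of $t_0+bi_0/\lambda$. Both inputs have time $s_*=t_0+5b/2$.

Define $g_2,\dots,g_d$ by linear interpolation of the following values.

- They vanish outside the interior of $J$.
- At $s(i)$, set $g_j=i_j/n_j$ for $j<d$, and $g_d=\pi\big(s(i),\,t_0+bi_d/\lambda\big)$.
- On the plateau $[t_0+2b,t_0+3b]$, set $g_j=0$ for $j<d$, and $g_d=1$.

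The *track* $\xi^0$ is given by
$$\ell^0=r_dg_d,\qquad y_j^0=r_jg_j\quad(2\le j<d),\qquad y_1^0=h-\tfrac12\sum_{j=2}^dr_jg_j^2.$$
We measure separation along it by the squared distance
$$\mathsf D(\tau,s)=(\tau-s)^2+\sum_{j=2}^dr_j\big(g_j(\tau)-g_j(s)\big)^2.$$

**Lemma 6.1.** *Each $r_jg_j$ is $O(\zeta)$-Lipschitz. Distinct node times satisfy $\mathsf D\ge ca/\zeta$. Times at distance $O(a)$ satisfy $\mathsf D=O(\varepsilon)$.*

*Proof.* If two addresses first differ in position $m$, then
$$|s(i)-s(i')|\ge\tfrac b2\,\zeta^m|i_m-i'_m|/N_m.$$
Consequently $|i_j-i_j'|/n_j=O(\zeta^{-d}N_{j-1})\,|s(i)-s(i')|$, which gives the Lipschitz bound between nodes. The other interpolation intervals have length at least $b/\lambda$, so the bound holds there too.

For $m\le1$, separation comes from the time term and (8). For $2\le m<d$ it comes from the term containing $g_m$. For $m=d$, the times differ by $O(\lambda^{-2})$, so the values of $g_d$ differ by at least $c/\lambda$, and (8) applies again. The input time is at distance at least $b$ from all other node times.

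Finally, at distance $O(a)$ we have $\mathsf D=O\big(a^2+\sum_j\zeta^2a^2/r_j\big)=O(\varepsilon)$. ∎

### 6.2 The reference shapes

Let $L=K_0a$ and $\psi(x)=(1-|x|/L)_+$, where $K_0$ is a large constant. A node with time $s$ has its ports centered at $s\pm2L$. The *window* of a port with center $\tau_0$ is $[\tau_0-L,\tau_0+L]$. The two inputs share the window $[s_*-L,s_*+L]$.

Write $\mathcal L_p(\xi)=y_1+p\ell$. The numbers $p^0=\pi(s_*,t_0)$ and $p^1=\pi(s_*,t_0+b)$ are different. Let $e^0,e^1$ be the basis of the $(\ell,y_1)$-plane dual to $\mathcal L_{p^0},\mathcal L_{p^1}$.

Fix an accepted sequence $\beta$. Obtain $\xi_n^*$ from $\xi^0$ as follows.

- At each port that is true at step $n$, add $a\psi(\tau-\tau_0)$ to the lag.
- At each port that is false at step $n$, subtract $12a\psi((\tau-\tau_0)/2)$ from the lag.
- Add $a\psi(\tau-s_*)\,e^{\beta_n}$.

For large $\lambda$ these modifications have disjoint open supports. They keep the lag nonnegative, because $r_d\gg a$. For large $K_0$ and small $\zeta$, all derivatives lie in $F$. We have therefore defined a reference path, and with it $\mathcal F$.

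Let $\xi^+$ be the track with every port raised as if it were true.

### 6.3 Wires

Take a node with time $s$, and any time $t$ in the window of a port of which it is a source. For the output take $t=t_0$. Put
$$w=w_1\big(1,g_2(s),\dots,g_{d-1}(s)\big),\qquad\theta=w_1h'(s),\qquad p=\frac{1+(1-\kappa)\theta}{w_1},$$
$$M=\varphi_0(s,\xi^0(s))+\begin{cases}w_1pa&\text{for a non-input node},\\ w_1a&\text{for an input}.\end{cases}$$
Determine $w_1$ by the equation $M=\varphi_1(t,\xi^+(t))$. By (5) this equation is affine in $w_1$, and its coefficients differ by $O(\lambda^{-2})$ from those of
$$w_1\big[(T-s)h'(s)+h(s)-qh(t)\big]=qt.$$
Hence $w_1\in[1/2,3]$ and $p=\pi(s,t)+O(\lambda^{-2})$. The resulting test $(\varphi,M,t)$ is a *wire* of the node. By the choice of labels,
$$p=g_d(s)+O(\zeta/\lambda)\ \text{ for a non-input node},\qquad p=p^j+O(1/\lambda)\ \text{ for }\mathsf{in}_j.\tag{9}$$

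**Lemma 6.2.** *Every wire has the following properties.*

1. *If $\tau\in I$ lies outside the windows of its node, then $\varphi_0(\tau,\xi_n^*(\tau))\le M-a/3$ for all $n$.*
2. *For a non-input node, $\varphi_0(\tau,\xi^+(\tau))\le M+O(\varepsilon)$ on its windows.*
3. *The wire is a valid test.*

*Proof.* For $\tau\le3\eta$, completing squares gives
$$\frac{\varphi_0(\tau,\xi^0(\tau))-\varphi_0(s,\xi^0(s))}{w_1}=-\tfrac12\mathsf D(\tau,s)+r_d\big(p-g_d(s)\big)\big(g_d(\tau)-g_d(s)\big).\tag{10}$$
The last term has modulus at most $\frac14\mathsf D(\tau,s)+O(\varepsilon)$. For a non-input node, this holds because $r_d(p-g_d(s))^2=O(\varepsilon)$ by (8) and (9). For an input, the term vanishes on the plateau and is $O(\lambda^{-2})$ elsewhere. For $\tau\in I$ beyond $3\eta$, the left side of (10) is at most $-\eta^2/3$.

We have $a/2\le M-\varphi_0(s,\xi^0(s))\le3a$. Near any other node time, Lemma 6.1 gives a loss of at least $ca/\zeta$ in (10), which outweighs the $O(a)$ modification there. Near $s$, the only modifications outside the windows lower the lag. This proves item 1, and (10) also gives item 2.

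If the node is true at step $n$, evaluate $\varphi_0$ at the center of a true port, or at $s_*$ for an input. This gives $m_\varphi(\xi_n^*)\ge M-O(\varepsilon)$. At time $t$, every reference shape has $y=y^0$ and $\ell\le\ell^+$. So (6) holds with $\delta=0$.

If the node is false, it is not the output. Evaluation at $s$ gives $m_\varphi(\xi_n^*)\ge M-3a-O(\varepsilon)$. The target port is false at step $n+1$, so $\ell_{n+1}^*(t)\le\ell^+(t)-6a$ and $\varphi_1\ge M+9a$. So (6) holds with $\delta=3a$. ∎

## 7 Lower bound on the size of a cell

### 7.1 Every feasible path runs the counter

Take any $\varepsilon$-feasible path, with shapes $\xi_n$. Call a node *active on leg $n$* if one of its wires has $m_\varphi(\xi_n)>M-\vartheta$.

**Proposition 7.1 (Forced simulation).** *For $\zeta$ small and $\lambda$ large, the following hold for every $n$.*

1. *A non-input node active on leg $n+1$ has a port all of whose sources are active on leg $n$.*
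2. *The output is active on leg $n$.*
3. *The two inputs are not both active on leg $n$.*

> *Interpretation.* The same threshold works on every leg. Errors therefore do not accumulate, however long the counter runs.

*Proof.* *1. A high record lies in a window.* Suppose a wire has $\varphi_0(\tau,\xi_n(\tau))>M-\vartheta$. We have
$$M-(1-\theta/q)=w_1s^2/2+O(\lambda^{-2})\ge\eta^2/5.$$
Since $\theta\ge\eta/2\gg\nu$, we also have
$$\varphi_0(\tau,\xi_n(\tau))-(1-\theta/q)\le-\eta\tau/4+w_1y_{n,1}(\tau).$$
For $\tau\le\eta^{5/4}$ the right side is at most $12\eta^{9/4}$. For $\tau\ge\eta^{1/4}$ it is negative, because $\xi_n(T)=O(\varepsilon)$ and $y_{n,1}'\ge-\nu$ give $y_{n,1}\le2\nu+O(\varepsilon)$. Thus $\tau\in I$.

Lemma 4.2 with $\omega=w/(w_1p)$, together with Lemma 6.2(1), now places $\tau$ in a window of the node.

*2. Propagation.* On a port window, or at $t_0$, put $\Delta_n=\ell^+-\ell_n$. For any wire, Lemma 4.2 with $\omega=0$ and with $\omega=4w/\kappa$ gives
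$$\Delta_n\ge-O(\varepsilon),\qquad w\cdot(y_n-y^0)\le\tfrac\kappa4\Delta_n+O(\varepsilon).\tag{11}$$
Let a non-input node be active on leg $n+1$. By Step 1, Lemma 6.2(2), (5) and (11), some time $t$ in the window of one of its ports satisfies
$$(1-\kappa/4)\,\Delta_{n+1}(t)\le\vartheta+O(\varepsilon).\tag{12}$$
Take any source of that port, and its wire to this same time $t$. Using (5), (11), (12) and $\theta\le\kappa/4$,
$$\varphi_1(t,\xi_{n+1}(t))\le M+q(1-\kappa/2)\Delta_{n+1}(t)+O(\varepsilon)\le M+q(1-\kappa/4)\vartheta+O(\varepsilon).$$
If the source were inactive on leg $n$, Lemma 4.1 would give the lower bound $M+q(1-\kappa/8)\vartheta-O(\varepsilon)$. This is impossible for small $\zeta$, since $\varepsilon=\sqrt\zeta\,\vartheta$. Item 1 follows.

At $t_0$ we have $\ell^+=0$, so (12) holds there by Proposition 3.1. The same argument, applied to the wire of the output, proves item 2.

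*3. Exclusion.* Put $v=\xi_n-\xi^0$. On the input window, for $p\in[1/3,2]$, Lemma 4.2 with $\omega=(1/p,0,\dots,0)$ gives
$$\mathcal L_p(v(\tau))\le a\,\psi(\tau-s_*)\max_j\mathcal L_p(e^j)+O(\varepsilon).\tag{13}$$
Suppose an input is active through a wire with parameter $p$. Step 1 and (10) give a time $\tau$ in the window with $\mathcal L_p(v(\tau))>a-2\vartheta$. By (9) and (13), $|\tau-s_*|=O(\vartheta)$. Since $v$ is Lipschitz, $\mathcal L_p(v(s_*))\ge a-O(\vartheta)$.

If both inputs were active, this last inequality would hold for the mean $\bar p$ of their two parameters. But $\mathcal L_{\bar p}(e^j)=\frac12+O(1/\lambda)$ for both $j$, so (13) bounds the same quantity by $a/2+O(\varepsilon)$. This contradicts $\vartheta=\sqrt\zeta\,a$. ∎

### 7.2 Proof of Theorem 1.1

Fix $J$ and $\zeta$ as above, and let $\varepsilon$ be given by (7). Let $U$ be a finite $\varepsilon/20$-net contained in $\mathcal F/A$. For the unweighted statement, take it in $\widehat{\mathcal F}/A$ instead.

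The reference path shows that $C^*\le A<10$. Every path of ratio at most $C^*+\varepsilon$ is $\varepsilon$-feasible, because
$$\frac{A}{A+\varepsilon}-\frac{A\varepsilon}{20}\ge1-\varepsilon.$$

Suppose such a path repeats a cell with factor $Q$, and let $P$ be the period from Proposition 3.1. Set $\beta_n'=1$ if $\mathsf{in}_1$ is active on leg $n$, and $\beta_n'=0$ otherwise. This sequence has period $P$.

By Proposition 7.1 and induction through the acyclic network, every active node is true in the run on $\beta'$. The output is always active, so $\beta'$ is accepted. Hence $P\ge2^k$, where
$$k\ge c\lambda^{2^d-1}=c'\varepsilon^{-(1-2^{-d})}=c'\varepsilon^{-\alpha_D}$$
and $c'>0$ depends on the fixed $\zeta$.

Since $u_{n+1}\ge2u_n$, we get $Q\ge2^P$. Also $x_1-x_2$ alternates in sign at the corners, so a polygonal cell has at least $P$ edges.

Consecutive values of $\varepsilon$ in (7) have bounded ratio. Rounding a given small accuracy up to the next such value proves the theorem for all small accuracies. ∎

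### 7.3 A single instance

**Corollary 7.2.** *For each $D\ge3$ there is one weighted $D$-dimensional instance, with $U$ compact and $C^*<10$, such that*
$$\limsup_{\varepsilon\to0}\frac{\log\log\log Q(\varepsilon)}{\log(1/\varepsilon)}=\alpha_D.$$

*Proof.* Choose intervals $J_1,J_2,\dots\subset[\eta,2\eta]$, with $J_m$ at distance $\delta_m>0$ from the union of the others. Carry out Section 6 on each $J_m$, with parameters $\zeta_m$ and $\lambda_m$. Take $\lambda_m$ so large that:

- $\varepsilon_m<1/m$;
- the counter has at least $\varepsilon_m^{-\alpha_D}/\log(1/\varepsilon_m)$ bits;
- its shapes differ from $(0,h,0,\dots,0)$ by at most $\delta_m^2/(100D)$ in each coordinate.

These differences have disjoint supports. Adding all of them to $(0,h,0,\dots,0)$ gives one reference path. Let $U=\mathcal F/A$.

For a wire in $J_m$, the only estimate that needs a new check is Lemma 6.2(1) at times $\tau\in J_{m'}$ with $m'\ne m$. There the parabola loses $w_1(\tau-s)^2/2$, while the perturbations contribute less than $w_1(\tau-s)^2/10$. So that estimate persists, and Section 7.2 applies at each accuracy $\varepsilon_m$. Theorem 1.2 gives the reverse inequality. ∎

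## 8 Scope of the main chain

Allowing a cell to close up to an isometry, as in [1, Corollary 6.1], does not help. A polyhedral norm has a finite isometry group, so boundedly many copies of such a cell form an ordinary cell.

The construction uses both the flat faces of the norm and the freedom to prescribe normals. It says nothing about the Euclidean problem with all normals.

# Part II. The matching upper bound

## 9 Effective return with the optimal exponent

We need the following covering estimate, which is proved in Appendix A.

**Lemma 9.1.** *Let $D\ge2$ and $0<\delta<1$. The convex hulls of curves in $\mathbb R^D$ that start at $0$ and have length at most $1$ can be divided into at most $\exp(K_D\,\delta^{-\alpha_D})$ classes of Hausdorff diameter at most $\delta$.*

*Proof of Theorem 1.2.* We follow the closing argument of [1], with Lemma 9.1 in place of its coding of states. By John's theorem, the lemma holds uniformly over all $D$-dimensional norms.

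*1. A return.* Choose $\gamma$ with ratio $C'\le C^*+\varepsilon/2$, and put $B=2(C+1)$. Consider the states $\big(\gamma(t)/t,\ t^{-1}\operatorname{conv}\gamma([0,t])\big)$ at the times $t=B^j$. The pigeonhole principle gives $s<t=Qs$ with $Q\ge B$ and $\log Q\le\exp(K\delta^{-\alpha_D})$, such that
$$\|\gamma(t)-Q\gamma(s)\|\le\delta t,\qquad R_\gamma(t,f)/Q\ge R_\gamma(s,f)-\delta s\quad(f\in U).$$

*2. Closing the block.* Follow $\gamma|_{[s,t]}$ by the segment to $Q\gamma(s)$. Since $R_\gamma(t,f)\ge t/C'>s$, this record is attained within the block. The preceding copy of the cell therefore supplies at least $R_\gamma(s,f)-\delta s$. All preceding copies together have length at most $s+2\delta s$.

At the phase corresponding to $r\in[s,t]$, the cost is at most $(1+2\delta)r$ and every record is at least $(1/C'-\delta)r$. On the connector the same bounds hold with $r=t$. Thus the cell has ratio $C'+O(\delta)$.

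*3. Chords.* As in [1, Theorem 8.3] and [3, Lemma 3.1], replace arcs by chords. Cut one period at times $t_i$ with $t_{i+1}\le(1+\delta)t_i$, using $O(\delta^{-1}\log Q)$ chords. On the $i$th chord the cost is at most $t_{i+1}$, and every record is at least its former value at $t_i$ minus $\delta t_i$. The ratio increases by $O(\delta)$.

Taking $\delta$ to be a small multiple of $\varepsilon$ proves both bounds. ∎

## 10 Conclusion

For weighted instances of bounded value in dimension $D\ge3$, the worst-case values of $\log\log Q(\varepsilon)$ and $\log N(\varepsilon)$ have order exactly $\varepsilon^{-\alpha_D}$. For unweighted instances in dimension $D\ge4$, the exponent lies between $\alpha_{D-1}$ and $\alpha_D$. This gap is not settled here, and neither are the planar and Euclidean cases.

## Appendix A. Covering the hulls of short curves

Put $d=D-1$. Lengths are Euclidean, and implied constants depend only on $D$ and on the parameter $\rho$ below. For a convex function $\Phi:\mathbb R^d\to\mathbb R$, the Macbeath region at $x$, translated to the origin, is the symmetric convex set
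$$M(x)=\{v:\Phi(x+v)+\Phi(x-v)-2\Phi(x)\le1\}.$$

**Lemma A.1.** *Let $\Phi$ be convex and $O(1)$-Lipschitz, with bounded regions $M(x)$. Let $\lambda\ge1$, $L=\lambda^{2^d}$ and $0<\rho\le1/2$. Let $Y$ be the $O(\lambda)$-neighborhood of a curve of length at most $L$. If $x_i\in Y$ and the sets $x_i+\rho M(x_i)$ are disjoint, then there are $O(L/\lambda)$ points $x_i$.*

*Proof.* Write $M_i=M(x_i)$, and let $\|\cdot\|_i$ be the norm with this unit ball.

*1. A central slope.* Consider the compact convex set
$$\mathcal D_i=\{u:\ \Phi(x_i+v)\ge\Phi(x_i)+u\cdot v-1\text{ for all }v\}.$$
Its support function is $v\mapsto\inf_{t>0}\big(\Phi(x_i+tv)-\Phi(x_i)+1\big)/t$ [11, §23]. Subtract from $\Phi$ a supporting affine function at $x_i$. If $\|v\|_i=1$, the result is at least $1/2$ at one of $x_i\pm v$. Hence the sum of the supports of $\mathcal D_i$ at $v$ and $-v$ is at least $1/2$.

Let $u_i$ be the centroid of $\mathcal D_i$. A centroid lies at least a fraction $1/(d+1)$ of the width from each supporting hyperplane. With $c=1/(2d+2)$, the function $b_i(x)=\Phi(x)-\Phi(x_i)-u_i\cdot(x-x_i)$ therefore satisfies
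$$b_i(x)\ge c\|x-x_i\|_i-1.$$
The definition of $M_i$ then gives $b_i\le2$ on $x_i+M_i$.

*2. Counting in a section.* Let $\mathcal V$ be an affine $j$-plane with direction $V$, where $j\ge1$. Consider the indices for which $\mathcal V$ contains a point $z_i\in x_i+\frac\rho2M_i$. Put $N_i=M_i\cap V$, and let $N_i^\circ$ be its polar in $V$. The sets $z_i+\frac\rho2N_i$ are disjoint.

Let $u\in\Omega_i:=\operatorname{proj}_Vu_i+\frac c2N_i^\circ$. On $\mathcal V$, the function $e(z)=\Phi(z)-u\cdot z$ differs by a constant from
$$b_i(z)-(u-u_i)\cdot(z-z_i).$$
The latter is at least $\frac c2\|z-z_i\|_i-2$ everywhere on $\mathcal V$, and at most $3$ on $z_i+\frac\rho2N_i$. Thus
$$z_i+\tfrac\rho2N_i\ \subset\ \{e\le\min e+5\}\ \subset\ z_i+\tfrac{20}cN_i.$$
The middle set depends only on $u$. Comparing volumes shows that each $u$ belongs to $O(1)$ of the sets $\Omega_i$. Also $|u|=O(1)$, because $e$ is bounded below. Consequently
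$$\sum_i\operatorname{vol}_j(N_i^\circ)=O(1).\tag{14}$$

*3. Choosing the sections.* By John's theorem there is a centered ellipsoid $E_i\subset M_i\subset\sqrt d\,E_i$, with semiaxes $a_1\le\dots\le a_d$. The *type* of $i$ is the least $j\ge0$ with $a_{j+1}>\lambda^{2^j}$, or $d$ if there is none. For type $j$ we have $a_1\cdots a_j\le\lambda^{2^j-1}$.

Let $W_i$ be the span of the $d-j$ longest axes. By the Cauchy–Binet formula, there is a coordinate $j$-plane $V$ whose orthogonal projection onto $W_i^\perp$ has an inverse of norm $O(1)$. There are $O(1)$ choices of $j$ and $V$, so fix them.

Cover $Y$ by $O(L/\lambda^{2^j})$ balls of radius $c'\lambda^{2^j}$, with $c'$ small. If $x_i$ lies in the ball with center $o$, we can move it along $W_i$ to a point of $o+V$ without leaving $x_i+\frac\rho2M_i$.

For $j=0$, disjointness then allows only one point per ball. For $j\ge1$, the section $N_i$ lies in a centered ellipsoid of volume $O(\lambda^{2^j-1})$. Its polar has volume $\Omega(\lambda^{1-2^j})$, so (14) allows $O(\lambda^{2^j-1})$ points per ball. In either case the total is $O(L/\lambda)$. ∎

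*Proof of Lemma 9.1.* It suffices to split any class of diameter at most $2\delta$ into $\exp O(\delta^{-\alpha_D})$ classes of diameter at most $\delta$, since the exponents sum geometrically over dyadic $\delta$. Dilate by $L=1/\delta$ and put $\lambda=L^{2^{-d}}$. Then $L/\lambda=\delta^{-\alpha_D}$.

First sort the curves by the grid cubes of side $\lambda$ that they occupy at times $0,\lambda,2\lambda,\dots$. This gives $\exp O(L/\lambda)$ subclasses. Fix one of them and a member $\Gamma_0$. All curves in the subclass lie within $O(\lambda)$ of $\Gamma_0$.

Up to signed permutations of the coordinates, every direction is a positive multiple of some $(u,-1)$ with $|u|_\infty\le1$. We treat each of these $2D$ charts separately. Let $Y\subset\mathbb R^d$ be an $O(\lambda)$-neighborhood of the projection of $\Gamma_0$ that contains all the projected curves. Writing $h_\Gamma$ for the support function, put
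$$\Phi_\Gamma(x)=\max_{|u|_\infty\le1}\big(u\cdot x-h_\Gamma(u,-1)\big).$$
Since $\Phi_\Gamma(x)\le y$ for $(x,y)\in\Gamma$,
$$h_\Gamma(u,-1)=\max_{x\in Y}\big(u\cdot x-\Phi_\Gamma(x)\big).\tag{15}$$

Take $\Phi=\Phi_{\Gamma_0}+|x|/L$. For $x\in Y$, the set $x+M(x)$ lies within distance $O(L)$ of the origin, so $\Phi_\Gamma-\Phi=O(1)$ on it. After subtracting a supporting affine function of $\Phi$ at $x$, both $\Phi$ and $\Phi_\Gamma$ are convex and bounded there by a constant depending only on $D$. Hence we can fix $\rho=\rho(D)$ so that $\Phi_\Gamma-\Phi$ oscillates by at most $1/8$ on $x+\rho M(x)$.

Choose a maximal disjoint family $x_i+\rho M(x_i)$ with centers in $Y$. By Lemma A.1 it has $O(L/\lambda)$ members. Sort the curves by the intervals of length $1/2$ containing the bounded numbers $(\Phi_\Gamma-\Phi)(x_i)$. This again gives $\exp O(L/\lambda)$ classes.

For each $x\in Y$, the set $x+\rho M(x)$ meets a member of the family. Two curves in the same class therefore satisfy $|\Phi_\Gamma-\Phi_{\Gamma'}|\le\frac12+\frac14+\frac14$ on $Y$. By (15), applied in all charts, their hulls are at Hausdorff distance at most $1$. ∎
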